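# Optimal single-pass truncation of coarse grid sketches for low-rank compression of simulation data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coarse grid copy of simulation data supplies a subspace in which the fine grid data can be approximated after a single read. Let $\eta$ be the spectral error of projecting onto this subspace, and let $\sigma$ be the optimal rank-$k$ error. Dunton and Doostan bound the error of their single-pass singular value decomposition by $\sigma+\eta$. Its worst-case error is known to be $(\sigma^2+\eta^2)^{1/2}$, while repeated access to the data allows $\max(\sigma,\eta)$. In this work, the trade-off between these last two values is determined. A single-pass algorithm is presented which lowers the ratio to $\max(\sigma,\eta)$ from $\sqrt2$ to $\sec(\pi/8)+\varepsilon<1.083+\varepsilon$ with memory linear in the matrix dimensions. More generally, for $n\times n$ data with fixed coarse grid size and fixed $\varepsilon$, the ratio $\sec(\pi/(4q+4))+\varepsilon$ is reached by storing $\mathcal O(n^{2-1/q})$ numbers. Every single-pass algorithm with a ratio below $\sec(\pi/(4q+4))$ needs $\Omega(n^{2-1/(q+1)})$ bits, so both the constants and the exponents are sharp. Matching thresholds are obtained for every $\eta\le\sigma$. Finally, a deterministic algorithm is shown to need quadratic memory to improve on $\sqrt2$.

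## 1. Introduction

The output of a partial differential equation solver may be arranged as a matrix $A_f\in\mathbb R^{m\times n}$ whose rows are snapshots on a fine grid. When this matrix is too large to keep, it must be compressed while the rows are produced, since a second pass would require a second solve.

Dunton and Doostan [1] compress such data by means of a *coarse grid sketch* $A_c=A_fD$. The matrix $D\in\mathbb R^{n\times n_c}$ is deterministic. In the simplest case, *direct injection*, it selects equally spaced columns. Let the columns of $Q$ be an orthonormal basis for the range of $A_c$, and set
$$
B=Q^TA_f,\qquad E=A_f-QB,\qquad \eta=\|E\|_2,\qquad \sigma=\sigma_{k+1}(A_f).
$$
Their algorithm SPC-SVD obtains $B$ in one pass by the method of Yu et al. [2]. It returns $QB_k$, where $B_k$ is the rank-$k$ truncated singular value decomposition (SVD) of $B$. Theorem 3.2 of [1] states that whenever $A_f=A_cM+E_I$,
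$$
\|A_f-QB_k\|_2\le\sigma+\|E_I\|_2. \tag{1}
$$
The smallest value of $\|E_I\|_2$ over all interpolation operators $M$ is $\eta$.

A sharper estimate is contained in the proof of Lemma 2.3 of Boutsidis, Drineas, and Magdon-Ismail [3]:
$$
\|A_f-QB_k\|_2^2\le\sigma_{k+1}(B)^2+\eta^2\le\sigma^2+\eta^2. \tag{2}
$$
On the other hand, every rank-$k$ matrix with columns in the range of $A_c$ has error at least
$$
s=\max(\sigma,\eta).
$$
Sou and Rantzer [4] showed that $s$ is the optimal value, using the resolvent of $E^TE$. Kacham and Woodruff [5] approach this value efficiently through polynomial approximation and Krylov iteration. They also record an example in which the error of $QB_k$ approaches $\sqrt2\,s$. Both methods need repeated access to the data. To the author's knowledge, $\sqrt2$ is the best ratio to $s$ previously available in one pass with subquadratic memory.

A separate line of work bounds the single-pass error without a prescribed subspace. Examples are frequent directions [6] and the sketched power iterations of Chang and Yang [7] and of Chenakkod and Dereziński [8]. Their spectral bounds contain a Frobenius tail of $A_f$. For instance, Theorem 2.3 of [8] gives rank $\mathcal O(k)$ and squared error $(1+\varepsilon)\sigma^2+(\varepsilon/l)\sum_{i>l}\sigma_i(A_f)^2$ from sketches of width $\tilde{\mathcal O}(l/\varepsilon^2)$. When the singular values decay slowly, such terms can exceed $\eta^2$ until the sketch width is proportional to $n$.

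### 1.1 Contribution of this work

The algorithm SPC-RITZ is presented. It keeps the coarse grid and the single pass of SPC-SVD, but uses a few additional random sketches to choose the $k$ retained directions. Its error is governed by an explicit function $\Gamma_q(s,\eta)$, where $q\ge1$ is an order parameter. The bound contains no Frobenius tail, assumes no spectral gap, and is never larger than $(\sigma^2+\eta^2)^{1/2}$. Neither $\sigma$ nor $\eta$ has to be known. Lower bounds, valid for all single-pass algorithms, then show that the numbers $\Gamma_q$ are exactly the accuracies at which the memory exponent jumps.

Several ideas are taken from earlier work. The resolvent criterion is from [4], and its approximation by polynomials is from [5]. The link between moments, Ritz values, and bidiagonal matrices is classical [9]. Products of independent sketches were used to estimate Schatten norms in [10] and, for row streams, in [11]. The randomized lower bound follows the Fourier-analytic pattern of the hidden matching and hypermatching problems [12, 13], with spherical harmonics used as in [14].

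Section 2 describes the sketches, and Section 3 gives the algorithm and its error bound. The lower bounds are stated in Section 4. All proofs are collected in Section 5, and Section 6 lists the remaining questions.

## 2. Single-pass sketches of the residual

Exact arithmetic is assumed throughout, and $|x|$ is the Euclidean norm of a vector. Let $K=E^TE$, and define the *moments*
$$
S_j=BK^jB^T,\qquad j\ge0.
$$
These are square matrices of order $r_c=\operatorname{rank}(A_c)\le n_c$. SPC-SVD chooses its directions from $S_0$ alone.

Let $\Psi\in\mathbb R^{m\times\ell}$ and $\Omega_1,\dots,\Omega_q\in\mathbb R^{n\times\ell}$ have independent entries, uniform on $\{\pm\ell^{-1/2}\}$. The following matrices can be accumulated one row at a time:
$$
A_c=A_fD,\qquad H=A_f^TA_c,\qquad H_0=A_f^T\Psi,\qquad H_i=A_f^TA_f\Omega_i\quad(1\le i\le q). \tag{3}
$$
Together with the $\Omega_i$, they occupy $(m+n)n_c+(2q+1)n\ell$ numbers. The pass costs $\mathcal O(mn(n_c+q\ell))$ operations.

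After the pass, $A_c=QR$ is factored with $R$ of full row rank. Since $Q=A_fDR^+$, the matrices
$$
B=(HR^+)^T,\qquad G_0=E^T\Psi=H_0-B^T(DR^+)^TH_0,\qquad G_i=K\Omega_i=H_i-B^TB\Omega_i
$$
are all available. Write $\operatorname{sym}X=(X+X^T)/2$. The moments are estimated by $\hat S_0=S_0$ and, for $1\le j\le q$,
$$
\begin{aligned}
\hat S_{2j}&=\operatorname{sym}\big[B\,(G_jG_j^T)\cdots(G_1G_1^T)\,B^T\big],\\
\hat S_{2j-1}&=\operatorname{sym}\big[B\,(G_0G_0^T)\,(G_{j-1}G_{j-1}^T)\cdots(G_1G_1^T)\,B^T\big].
\end{aligned} \tag{4}
$$
In particular, $\hat S_1=BG_0G_0^TB^T$. The products are evaluated from the right, so no $n\times n$ matrix is formed.

## 3. A single-pass singular value decomposition algorithm

For $z=(z_0,\dots,z_q)$ with $z_i\in\mathbb R^{r_c}$, let $u(z)=Qz_0+\sum_{i=1}^qEK^{i-1}B^Tz_i$. Because $Q^TE=0$ and $A_f^TE=K$,
$$
\Phi_a(z):=|A_f^Tu(z)|^2-a|u(z)|^2=\sum_{i,j=0}^qz_i^TS_{i+j}z_j-a|z_0|^2-a\sum_{i,j=1}^qz_i^TS_{i+j-1}z_j. \tag{5}
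$$
This is the Rayleigh–Ritz form for $q$ block Krylov steps with the *fine grid* Gramian, started from $Q$. The Krylov vectors are not computed, but the form can be estimated. For a parameter $\lambda>0$, let
$$
\hat\Phi_a(z)=\sum_{i,j=0}^qz_i^T\hat S_{i+j}z_j-a|z_0|^2-a\sum_{i,j=1}^qz_i^T\hat S_{i+j-1}z_j-\lambda\sum_{i=1}^qa^{2i-1}z_i^T\hat S_1z_i. \tag{6}
$$

A number $a\ge0$ is called *admissible* if $\hat\Phi_a$ has at most $k$ positive eigenvalues and is nonpositive on $\{z_0=0\}$. Both conditions are closed in $a$. If $a$ is admissible and $r_c>k$, Lemma 5.3 provides $Z\in\mathbb R^{r_c\times k}$ with orthonormal columns such that
$$
\hat\Phi_a(z)\le0\quad\text{whenever }Z^Tz_0=0. \tag{7}
$$
When the block of $\hat\Phi_a$ acting on $z_1,\dots,z_q$ is invertible, $Z$ consists of the $k$ leading eigenvectors of the Schur complement on $z_0$.

Below, $\delta_q=\tan^2(\pi/(4q+4))$, and $c_q,C_q$ are positive constants depending only on $q$.

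> **Algorithm 1 (SPC-RITZ).** Input: the rows of $A_f$, and $D,k,q,\ell,\varepsilon$.
>
> 1. Accumulate the sketches (3) in one pass.
> 2. Form $Q$ and $B$. If $r_c\le k$, return $\hat A_f=QB$.
> 3. Form the estimates (4), set $\lambda=c_q\varepsilon$, and find the least admissible $a$.
> 4. If there is none, or if $\sigma_{k+1}(B)^2\le(\delta_q+\varepsilon/4)a$, return $\hat A_f=QB_k$.
> 5. Otherwise, find $Z$ satisfying (7) and return $\hat A_f=(QZ)(Z^TB)$.

An SVD of $Z^TB$ puts the output in SVD form. Its accuracy is described by the following extremal problem.

**Definition 3.1.** For $q\ge0$ and $\sigma\ge\eta>0$, let $\Gamma_q(\sigma,\eta)$ be the infimum of all $\gamma>\sigma$ for which some real odd polynomial $\varphi$ of degree at most $2q+1$ satisfies
$$
\varphi(\sigma)=1,\qquad(\gamma^2-t^2)\varphi(t)^2\le\gamma^2-\sigma^2\quad\text{for }0\le t\le\eta. \tag{8}
$$

**Lemma 3.1.** *The function $\Gamma_q$ is nondecreasing in both arguments, and*
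$$
\eta^2+\delta_q\sigma^2\le\Gamma_q(\sigma,\eta)^2\le\sigma^2+\delta_q\eta^2. \tag{9}
$$
*In particular, $\Gamma_0(\sigma,\eta)^2=\sigma^2+\eta^2$ and $\Gamma_q(\sigma,\sigma)=\sigma\sec(\pi/(4q+4))$. If $\sigma>\eta$ and $T=T_{2q+1}(\sigma/\eta)$, with $T_{2q+1}$ the Chebyshev polynomial, then*
$$
\frac{\sigma^2-\eta^2}{T^2-1}\le\Gamma_q(\sigma,\eta)^2-\sigma^2\le\frac{\sigma^2}{T^2-1}. \tag{10}
$$

*Proof.* See Section 5.1.

The main result can now be stated.

**Theorem 3.2.** *Let $A_f$ and $D$ be arbitrary with $\eta>0$. Let $q\ge1$ and $\varepsilon,p\in(0,1/2]$. Put $\nu=(n_c+\log(1/p))/\varepsilon^2$ and $\varrho=\|K\|_F^2/\eta^4\le\min(m,n)$, and suppose that*
$$
\ell\ge C_q\big(\nu+\nu^{1/q}\varrho^{1-1/q}\big). \tag{11}
$$
*Then SPC-RITZ returns a matrix of rank at most $k$ which, with probability at least $1-p$, satisfies*
$$
\|A_f-\hat A_f\|_2^2\le\min\big\{\Gamma_q(s,\eta)^2+\varepsilon\eta^2,\ \sigma^2+\eta^2\big\}. \tag{12}
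$$
*In particular, on this event every representation $A_f=A_cM+E_I$ gives*
$$
\|A_f-\hat A_f\|_2\le\Big(\sec\frac{\pi}{4q+4}+\varepsilon\Big)\max\big(\sigma_{k+1}(A_f),\|E_I\|_2\big).
$$

*Proof.* See Section 5.2.

For $q=1$, condition (11) does not involve $\varrho$. With fixed $\varepsilon$ and $p$, the memory and the cost of the pass are then within constant factors of those of SPC-SVD, and the squared error is at most $s^2+(0.172+\varepsilon)\eta^2$. For a well-resolved coarse grid, (10) gives
$$
\Gamma_q(\sigma,\eta)=\sigma+(1+o(1))\frac{\eta^{4q+2}}{(2\sigma)^{4q+1}}\qquad\text{as }\eta/\sigma\to0.
$$
The excess error is of first order in $\eta$ in (1) and of second order in (2). In (12) it is of order $4q+2$, plus a sampling term which is reduced by increasing $\ell$.

**Remark 3.1.** If $\eta=0$, then $\hat\Phi_a(z)=z_0^T(S_0-aI)z_0$, and the output has the optimal error $\sigma$.

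**Remark 3.2.** The proof shows that every $a\ge s^2+\lambda\eta^2$ is admissible, and that any admissible $a\le s^2+\lambda\eta^2$ yields (12). The limit of a bisection search may therefore be used in Step 3.

## 4. Memory lower bounds

A *single-pass algorithm with $\mathcal M$ bits* is in one of at most $2^{\mathcal M}$ states between consecutive rows. Its updates are arbitrary measurable functions, which may depend on the row index, on $D$, and on a random seed that is not charged to memory. The output is a function of the final state and the seed.

In this section, $\sigma\ge\eta>0$ are fixed numbers. Let $\mathcal C(\sigma,\eta)$ consist of all $A_f\in\mathbb R^{n\times n}$ such that $\sigma_{k+1}(A_f)\le\sigma$ and $A_f=A_cM+E_I$ for some $M$, with $\|E_I\|_2\le\eta$. Here $D$ is direct injection on $n_c$ points. An algorithm *achieves error $\gamma$* if, for each input in this class, it returns a matrix of rank at most $k$ with spectral error at most $\gamma$, with probability at least $2/3$.

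**Theorem 4.1.** *Fix $k\ge1$, $\sigma\ge\eta>0$, and $\gamma>0$. In each case below there are constants $n_c>k$ and $c>0$, independent of $n$, for which the statement holds for all large $n$.*

*(a) If $q\ge1$ and $\gamma<\Gamma_q(\sigma,\eta)$, every single-pass algorithm achieving error $\gamma$ uses at least $c\,n^{2-1/(q+1)}$ bits.*

*(b) If $\gamma<(\sigma^2+\eta^2)^{1/2}$, every deterministic single-pass algorithm achieving error $\gamma$ uses at least $c\,n^2$ bits.*

*Both statements remain true for inputs whose entries have $\mathcal O(\log n)$ bits.*

*Proof.* See Section 5.3.

On inputs with $\mathcal O(\log n)$-bit entries, the sketches (3) can be stored exactly with $\mathcal O(\log n)$ bits per entry, after the factor $\ell^{-1/2}$ is removed. Hence, for $q\ge2$ and $\Gamma_q<\gamma<\Gamma_{q-1}$, with $n_c$ as in Theorem 4.1, the memory needed for error $\gamma$ is $n^{2-1/q}$ bits up to a factor $\mathcal O(\log n)$. For $\gamma>\Gamma_1$, $\mathcal O(n\log n)$ bits suffice. Part (b) shows that SPC-SVD is already optimal among deterministic methods with subquadratic memory, so the randomness in (3) is necessary.

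### 4.1 Summary of algorithms

Table 1 compares the guarantees for square matrices with fixed $k$, $n_c$, and $\varepsilon$. The last column refers to ratios below the listed constant, with $\varepsilon$ omitted.

| Method | Bound on error$/s$ | Numbers stored | Bits needed for a smaller ratio |
|---|---|---|---|
| SPC-SVD, bound (1) | $2$ | $\mathcal O(n)$ | |
| SPC-SVD, bound (2) | $\sqrt2$ | $\mathcal O(n)$ | $\Omega(n^2)$ if deterministic |
| SPC-RITZ, $q=1$ | $1.0823\ldots+\varepsilon$ | $\mathcal O(n)$ | $\Omega(n^{3/2})$ |
| SPC-RITZ, $q=2$ | $1.0352\ldots+\varepsilon$ | $\mathcal O(n^{3/2})$ | $\Omega(n^{5/3})$ |
| SPC-RITZ, order $q$ | $\sec\frac{\pi}{4q+4}+\varepsilon$ | $\mathcal O(n^{2-1/q})$ | $\Omega(n^{2-1/(q+1)})$ |

*Table 1: Accuracy and memory of the single-pass methods.*

## 5. Proofs of main theoretical results

For $a\ge0$ and a real polynomial $r$ of degree less than $q$ (with $r=0$ if $q=0$), define
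$$
\pi_{a,r}(x)=(1+xr(x))^2-a\,x\,r(x)^2.
$$

### 5.1 Proof of Lemma 3.1

Write $a=\sigma^2$, $b=\eta^2$, $g=\gamma^2$, and $\delta=\delta_q$. The odd polynomials of degree at most $2q+1$ with $\varphi(\sigma)=1$ are exactly
$$
\varphi(t)=\frac t\sigma\big(1-(a-t^2)r(t^2)\big),\qquad\deg r<q.
$$
With $x=t^2$, expansion gives $1-\varphi(t)^2=(a-x)\pi_{a,r}(x)/a$. Thus (8) is equivalent to
$$
\pi_{a,r}(x)\ge\frac a{g-x}\qquad\text{for }0\le x\le b, \tag{13}
$$
where the point $x=a$, if present, is covered by continuity. Since $\pi_{a,r}/a$ is nonincreasing in $a$, both monotonicity claims follow.

*Upper bound in (9).* Scale so that $b=1$. Let $\varphi_1$ be the odd polynomial of degree $2q+1$ with $\varphi_1(1)=1$ for which $\sin\vartheta\;\varphi_1(\sqrt{1+\delta}\cos\vartheta)$ is proportional to $\sin((2q+2)\vartheta)$. Define $h$ by $h(t^2)=\varphi_1(t)^2$. Then
$$
(1+\delta-x)h(x)\le\delta\quad\text{on }[0,1+\delta],
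$$
with equality at $x=1$. Hence $h\le1$ on $[0,1]$ and $h'(1)=1/\delta$. All zeros of $h$ lie in $[0,1)$, so $h$ is convex on $[1,\infty)$. For $x\in[0,1]$ it follows that
$$
(a+\delta-x)h(x)\le\delta+a-1\le\delta h(a).
$$
Therefore $\varphi_1/\varphi_1(\sigma)$ satisfies (8) with $g=a+\delta$.

*Lower bound in (9).* First let $a=b$, and assume (8). The function $f(\vartheta)=\sin\vartheta\;\varphi(\gamma\cos\vartheta)$ is a trigonometric polynomial of degree at most $2q+2$, and $f(0)=0$. By (8) and symmetry, $|f|$ attains its maximum in $(0,\arccos(\sigma/\gamma)]$. The Bernstein–Szegő inequality [15, Section 5.1],
$$
f'^2+(2q+2)^2f^2\le(2q+2)^2\|f\|_\infty^2,
$$
shows that a zero and a maximum point of $|f|$ are at least $\pi/(4q+4)$ apart. Hence $g\ge(1+\delta)b$.

Now let $a\ge b$, assume (13), and put $g'=b+(b/a)(g-b)$. On $[0,b]$,
$$
\pi_{b,r}(x)\ge\pi_{a,r}(x)\ge\frac a{g-x}\ge\frac b{g'-x}.
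$$
The first case gives $g'\ge(1+\delta)b$, that is, $g\ge b+\delta a$.

*Proof of (10).* The choice $\varphi(t)=T_{2q+1}(t/\eta)/T$ satisfies (8) when $g/T^2\le g-a$. Conversely, the extremal property of Chebyshev polynomials gives $\max_{[0,\eta]}|\varphi|\ge1/T$ for every candidate $\varphi$. So (8) forces $(g-b)/T^2\le g-a$. Rearranging these two inequalities gives (10). ∎

### 5.2 Proof of Theorem 3.2

Three lemmas are needed. In this subsection, $C$ and $C'$ denote constants depending only on $q$, and $b=\eta^2$.

**Lemma 5.1.** *Let $a\ge b>0$ and $g=\Gamma_q(\sqrt a,\sqrt b)^2$. Then (13) holds for some $r(x)=\sum_{i=1}^qr_ix^{i-1}$ with $|r_i|\le Ca^{-i}$.*

*Proof.* Scale so that $a=1$, and take any $g>1$ and $r$ satisfying (13).

If $b\ge1/2$, then (8) gives $|\varphi|\le1$ on $[0,2^{-1/2}]$. This bounds the coefficients of $\varphi$, and hence those of $r$.

If $b<1/2$, write
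$$
1-(1-x)r(x)=\prod_{i=1}^q\big(1-(1-x)\tau_i\big),\qquad\tau_i\in\mathbb C.
$$
Replace each $\tau_i$ by its nearest point in the real interval $[1,2]$. For $x\in[0,b]$, the number $1/(1-x)$ lies in $[1,2]$, so no factor increases in modulus. Condition (8) is preserved, and the new coefficients are bounded.

Finally, let $g$ decrease to its infimum, which exceeds $b$ by (9), and pass to a convergent subsequence of polynomials. ∎

**Lemma 5.2.** *Let $\theta=\lambda/(4q+4)$ and $|y|_*=|EB^Ty|$. If $C_q$ in (11) is large enough in terms of $c_q$, then with probability at least $1-p$,*
$$
|x^T(\hat S_j-S_j)y|\le\theta\,b^{j-1}|x|_*|y|_*\qquad\text{for all }x,y\text{ and }1\le j\le2q. \tag{14}
$$

*Proof.* Scale so that $b=1$. Let $\Omega$ be any one of the random matrices, let $x,y,F$ be fixed, and let $1\le u\le\ell$. By [16, Theorems 1.1 and 3.2], each of the inequalities
$$
|x^T(\Omega\Omega^T-I)y|\le C\sqrt{u/\ell}\,|x||y|,\qquad\|F\Omega\|_2\le C\big(\|F\|_2+\|F\|_F/\sqrt\ell\big) \tag{15}
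$$
fails with probability at most $2e^{-u}$. Put $\Pi_0=\Psi\Psi^T$ and $\Pi_i=\Omega_i\Omega_i^T$. For $i\ge1$ and fixed $y$, (15) implies that, except with probability $4e^{-u}$,
$$
|K\Pi_iy|\le\|K\Omega_i\|_2\,|\Omega_i^Ty|\le C(1+\varrho/\ell)^{1/2}|y|. \tag{16}
$$

Before symmetrization, each estimate in (4) equals $(EB^T)^TX(EB^T)$, where $X$ is one of
$$
\Pi_0,\qquad E\,\Pi_jK^2\Pi_{j-1}\cdots K^2\Pi_1E^T,\qquad\Pi_0EK\,\Pi_{j-1}K^2\cdots K^2\Pi_1E^T.
$$
There are at most $q$ independent random factors, and each one except the leftmost has a factor $K$ on its left. Replacing all of them by $I$ gives a matrix $X_0$ which yields the exact moment.

Make these replacements from left to right. For fixed unit vectors $x,y$, this expresses $x^T(X-X_0)y$ as a sum of at most $q$ terms $x'^T(\Pi_i-I)y'$. In each term, $x'$ is deterministic with $|x'|\le1$, and $y'$ is independent of $\Pi_i$. Applying (16) at most $q-1$ times, conditionally, and then (15) gives
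$$
|x^T(X-X_0)y|\le C\sqrt{u/\ell}\,(1+\varrho/\ell)^{(q-1)/2}
$$
except with probability $Ce^{-u}$.

The unit sphere of the range of $EB^T$ has a $1/4$-net of at most $9^{n_c}$ points. Take $u=C'(n_c+\log(1/p))$ and a union bound over pairs of net points and over the $2q$ moments. The estimate then holds on the whole sphere, at the cost of a factor $2$. By (11), the resulting bound is at most $\theta$. Symmetrization preserves it. ∎

**Lemma 5.3.** *Let $r_c>k$. A quadratic form in $z$ has at most $k$ positive eigenvalues and is nonpositive on $\{z_0=0\}$ if and only if it is nonpositive on $\{Z^Tz_0=0\}$ for some $Z\in\mathbb R^{r_c\times k}$ with orthonormal columns.*

*Proof.* The "if" direction is immediate. For the converse, subtract $\xi\sum_{i\ge1}|z_i|^2$ with $\xi>0$. The block acting on $z_1,\dots,z_q$ becomes negative definite, and there are still at most $k$ positive eigenvalues. Maximizing over $z_1,\dots,z_q$ gives the Schur complement, which has at most $k$ positive eigenvalues by Sylvester's law of inertia. Its $k$ leading eigenvectors form a suitable matrix $Z_\xi$ for the perturbed form. Any limit point of $Z_\xi$ as $\xi\to0$ is suitable for the original form. ∎

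The theorem is now proved on the event (14). If $r_c\le k$, the error is $\eta$ and (12) holds, so let $r_c>k$. The constant $c_q\le1/2$ is fixed in Step 3. Put
$$
g=\Gamma_q(s,\eta)^2\le2s^2,\qquad\bar a=s^2+\lambda b\le2s^2,\qquad\mathcal N_t(z)=\sum_{i=0}^qt^{2i-1}|z_i|_*^2.
$$
For $t\ge\max(a,b)$, replacing $S_j$ by $\hat S_j$ in (5) changes its value by at most
$$
2\theta\Big(\sum_{i=0}^qt^{i-1/2}|z_i|_*\Big)^2\le\frac\lambda2\,\mathcal N_t(z). \tag{17}
$$
Also, $\tfrac12|y|_*^2\le y^T\hat S_1y\le\tfrac32|y|_*^2$ and $|y|_*^2\le b|B^Ty|^2$.

*Step 1: every $a\ge\bar a$ is admissible.* The form $\Phi_{s^2}$ is the pullback of $A_fA_f^T-s^2I$ under a linear map, so it has at most $k$ positive eigenvalues. If $z_0=0$, then $A_f^Tu(z)=E^Tu(z)$, and so $\Phi_{s^2}(z)\le0$. By Lemma 5.3, $\Phi_{s^2}\le0$ on $\{Z_*^Tz_0=0\}$ for some $Z_*$. Setting $z_1=\dots=z_q=0$ shows that $|B^Tz_0|\le s|z_0|$ on this set.

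Apply (17) with $t=a$. The last term of (6) absorbs the contributions of $z_1,\dots,z_q$. On the same set, therefore,
$$
\hat\Phi_a(z)\le\Phi_a(z)+\frac\lambda{2a}|z_0|_*^2\le\Big(-(a-s^2)+\frac{\lambda b}2\Big)|z_0|^2\le0.
$$
So $a$ is admissible. From now on, $a\le\bar a$ denotes the value selected by the algorithm.

*Step 2: a resolvent bound.* Take $r$ from Lemma 5.1 for the pair $(s^2,b)$, and let $Z^Ty=0$. Applying (7) to $(y,0,\dots,0)$ gives $|B^Ty|^2\le a|y|^2$. Next take $z=(y,r_1y,\dots,r_qy)$. By (7) and (17),
$$
y^TB\,\pi_{a,r}(K)B^Ty-a|y|^2=\Phi_a(z)\le2\lambda\,\mathcal N_{\bar a}(z)\le C\lambda\frac b{s^2}|B^Ty|^2.
$$
On $[0,b]$, the coefficient bounds give $xr(x)^2\le C/s^2$. Since $a\le s^2+\lambda b$,
$$
\pi_{a,r}(x)\ge\pi_{s^2,r}(x)-C\lambda\frac b{s^2}\ge\frac{s^2}{g-x}-C\lambda\frac b{s^2}.
$$
Combining these estimates, with a larger $C$, yields
$$
y^TB(gI-K)^{-1}B^Ty\le\kappa|y|^2,\qquad\kappa:=\frac a{s^2}\Big(1+C\lambda\frac b{s^2}\Big)\le1+C'\lambda\frac b{s^2}.
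$$
With $P=I-ZZ^T$, this says $\|PB(gI-K)^{-1/2}\|_2^2\le\kappa$, or equivalently $B^TPB\preceq\kappa(gI-K)$. The residual $A_f-QZZ^TB=QPB+E$ has Gram matrix $B^TPB+K$. Since $0\preceq K\preceq bI$,
$$
\|A_f-QZZ^TB\|_2^2\le\max\{\kappa g,\ b+\kappa(g-b)\}. \tag{18}
$$

*Step 3: the output is $QZZ^TB$.* The right side of (18) is at most $\max(1,\kappa)g\le g+2C'\lambda b$. This is at most $g+\varepsilon b$ when $c_q$ is small. It remains to prove the bound $\sigma^2+\eta^2$.

If $\sigma\ge\eta$, then (9) gives $g+\varepsilon b\le\sigma^2+\eta^2$, because $\delta_q<0.172$ and $\varepsilon\le1/2$.

If $\sigma<\eta$, then $g=(1+\delta_q)b$, $\kappa b=(1+C\lambda)a$, and $(\kappa-1)_+\le C'\lambda\kappa$. For small $c_q$, the right side of (18) is then
$$
b+\delta_q\kappa b+(\kappa-1)_+b\le b+(\delta_q+\varepsilon/4)a<b+\sigma_{k+1}(B)^2\le\eta^2+\sigma^2.
$$
The strict inequality holds because the test in line 4 of Algorithm 1 failed.

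*Step 4: the output is $QB_k$.* The bound $\sigma^2+\eta^2$ is (2). By (2) and the test in line 4, the squared error is also at most
$$
b+(\delta_q+\varepsilon/4)s^2+\lambda b.
$$
If $s^2\ge2b$, this is at most $s^2+\lambda b\le g+\varepsilon b$. If $s^2<2b$, it is at most $b+\delta_qs^2+\varepsilon b$, which is at most $g+\varepsilon b$ by (9).

This proves (12). The last assertion of the theorem follows from (9) and $\eta\le\|E_I\|_2$. ∎

### 5.3 Proof of Theorem 4.1

The hard inputs are built from a small bidiagonal matrix, obtained from Definition 3.1 by duality. For a matrix $J$, let $J_{\rm top}$, $J_{\rm bot}$, and $J_{\rm mid}$ denote $J$ without its last row, without its first row, and without both.

**Lemma 5.4.** *If $\sigma<\gamma<\Gamma_q(\sigma,\eta)$, there is a lower bidiagonal $J\in\mathbb R^{(q+2)\times(q+1)}$ with*
$$
\|J\|_2=\gamma,\qquad\|J_{\rm top}\|_2\le\sigma,\qquad\|J_{\rm bot}\|_2\le\eta.
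$$

*Proof.* Let $a=\sigma^2$, $b=\eta^2$, and $g=\gamma^2$. No polynomial $r$ satisfies (13), so
$$
\sup_r\min_\mu\int\Big(\pi_{a,r}(x)-\frac a{g-x}\Big)d\mu(x)\le0,
$$
where $\mu$ ranges over the weakly compact convex set of probability measures on $[0,b]$. The integral is continuous and linear in $\mu$. It is continuous and concave in $r$, since $\pi_{a,r}=1+2xr-x(a-x)r^2$. By Sion's minimax theorem [17], a single $\mu$ makes it nonpositive for all $r$.

Only finitely many integrals of $\mu$ are involved, so by Carathéodory's theorem $\mu$ may be taken to have finitely many atoms $x_1,\dots,x_L$. After their masses $\mu_j$ are rescaled,
$$
\sum_j\frac{\mu_j}{g-x_j}=1,\qquad\sum_j\mu_j\pi_{a,r}(x_j)\le a\quad\text{for all }r. \tag{19}
$$
Let $w=(\sqrt{\mu_j})_j$ and $\Lambda=\operatorname{diag}(x_j)$, and let $X$ be the row $w^T$ stacked above $\Lambda^{1/2}$. Rows and columns are numbered from $0$. Then $\|X_{\rm bot}\|_2^2\le b$. The first identity in (19) is the secular equation for $X^TX=\Lambda+ww^T$, so $\|X\|_2^2=g$.

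Let $\mathcal V$ be the span of $(XX^T)^je_0$ for $0\le j\le q$. Its elements have the form $(y,\Lambda^{1/2}r(\Lambda)w)$ with $\deg r<q$. For such a vector $u$ with $y=1$,
$$
|X^Tu|^2-a|u|^2=\sum_j\mu_j\pi_{a,r}(x_j)-a\le0.
$$
By scaling and continuity, $|X^Tu|^2\le a|u|^2$ on all of $\mathcal V$.

The leading eigenvector of $XX^T$ is not orthogonal to $e_0$, since $g>b$. If $\mathcal V$ were invariant under $XX^T$, the projection of this vector onto $\mathcal V$ would be an eigenvector with eigenvalue $g>a$, which is impossible. Thus $\dim\mathcal V=q+1$ and $L\ge q+1$.

Householder reflections bring $X$ to lower bidiagonal form, with the left reflections fixing $e_0$. In the new coordinates $XX^T$ is tridiagonal, so $\mathcal V=\operatorname{span}(e_0,\dots,e_q)$. Let $J_{\rm top}$ consist of rows and columns $0,\dots,q$. It follows that $\|J_{\rm top}\|_2^2\le a$.

The remaining rows involve only columns $q,q+1,\dots$. Write their Gram matrix as $\begin{pmatrix}c&d^T\\d&G\end{pmatrix}$, where the scalar $c$ corresponds to column $q$ and $\|G\|_2\le b$. The function $\psi(x)=c+d^T(xI-G)^{-1}d$ is nonnegative and nonincreasing for $x>b$. Complete $J$ with the last row $\sqrt{\psi(g)}\,e_q^T$.

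Then $gI-J^TJ$ is a Schur complement of $gI-X^TX$. It is therefore positive semidefinite and singular, so $\|J\|_2^2=g$. For $b<x\le g$, the corresponding Schur complement of $xI-X_{\rm bot}^TX_{\rm bot}\succ0$ gives
$$
0\prec xI-J_{\rm mid}^TJ_{\rm mid}-\psi(x)e_qe_q^T\preceq xI-J_{\rm bot}^TJ_{\rm bot}.
$$
Letting $x$ decrease to $b$ completes the proof. ∎

All measures on $SO(N)$ and on the unit sphere of $\mathbb R^N$ are normalized. Two published inequalities are used. The first is due to Barthe, Cordero-Erausquin, Ledoux, and Maurey [18, Section 3.2.1]. For an orthonormal basis $x_1,\dots,x_N$ and nonnegative functions $f_i$ on the sphere,
$$
\int_{SO(N)}\prod_{i=1}^Nf_i(Ux_i)^{1/2}\,dU\le\prod_{i=1}^N\Big(\int f_i\Big)^{1/2}. \tag{20}
$$
The second is hypercontractivity [19]. A spherical harmonic $Y$ of degree $i$ satisfies
$$
\|Y\|_{L^t}\le(t-1)^{i/2}\|Y\|_{L^2}\qquad\text{for }t\ge2. \tag{21}
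$$

**Lemma 5.5.** *Let $q\ge1$. Let $U_1,\dots,U_{q+1},W_1,\dots,W_q\in SO(N)$ and the unit vector $v$ be independent and uniform, and put $O=U_{q+1}W_qU_q\cdots W_1U_1$. Let $\zeta_0$ be fixed, and for $1\le j\le q+1$ let $\zeta_j$ be a function of $(\zeta_{j-1},U_j)$ taking at most $2^{\mathcal M}$ values. There is $c>0$, depending only on $q$, such that for large $N$ and $\mathcal M\le cN^{2-1/(q+1)}$, the laws of $(\zeta,W,v,Ov)$ and $(\zeta,W,v,-Ov)$ are within $1/10$ in total variation.*

*Proof.* Conditionally on $\zeta=(\zeta_1,\dots,\zeta_{q+1})$, the $U_j$ are independent and uniform on sets $\mathcal A_j\subseteq SO(N)$. Their measures satisfy $\mathbb E\log(1/|\mathcal A_j|)\le\mathcal M$, since the left side is the entropy of $\zeta_j$ given $\zeta_{j-1}$.

*Truncation.* Given $\zeta$, let $F_j(x,y)$ be the density of $(x,U_jx)$ for an independent uniform $x$. Both of its marginals are uniform, and $F_j(-x,-y)=F_j(x,y)$. Apply (20) with $f_i=F_j(x_i,\cdot)$, restrict the integral to $\mathcal A_j$, and use Jensen's inequality. Averaging over a uniformly random basis gives
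$$
I_j:=\iint F_j\log F_j\le\frac2N\log\frac1{|\mathcal A_j|}.
$$
For an integer $h\ge1$, let $F_j'=F_j\mathbf 1\{F_j\le e^h\}$. Since $t\log t\ge-1$, the discarded mass is at most $(I_j+1)/h$.

Let $\mathcal T_jf(y)=\int F_j'(x,y)f(x)\,dx$, and define
$$
f_1=F_1'(v,\cdot),\qquad f_{j+1}=\mathcal T_{j+1}(f_j\circ W_j^{-1}).
$$
The same recursion with untruncated kernels gives the conditional density $f\ge f_{q+1}$ of $Ov$ given $(\zeta,W,v)$. The average of $\int f_{q+1}$ over $W$ and $v$ is $\prod_j\iint F_j'$. The total variation distance equals $\mathbb E\|f^{\rm odd}\|_{L^1}$, where $f^{\rm odd}(y)=(f(y)-f(-y))/2$. It is therefore at most
$$
\frac{(q+1)(2\mathcal M/N+1)}h+\big(\mathbb E\|f_{q+1}^{\rm odd}\|_{L^2}^2\big)^{1/2}. \tag{22}
$$

*Harmonic expansion.* Let $P_i$ project onto the spherical harmonics of degree $i$, a space of dimension $d_i\ge\binom{N-2+i}i$. If $0\le\phi\le e^h$ and $\int\phi\le1$, then
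$$
\|P_i\phi\|_{L^2}^2\le\omega_i:=\begin{cases}(2eh/i)^i,&1\le i\le h,\\e^h,&i>h.\end{cases}
$$
For $i>h$, this follows from $\|\phi\|_{L^2}^2\le e^h$. For $i\le h$, Hölder's inequality and (21) give $\|P_i\phi\|_{L^2}\le e^{h/t}(t-1)^{i/2}$, and $t=2h/i$ is chosen.

Applying this estimate to each variable of $F_j'$ gives, in the Hilbert–Schmidt norm,
$$
\|\mathcal T_jP_i\|_{HS}^2\le\omega_i,\qquad\|P_{i'}\mathcal T_jP_i\|_{HS}^2\le\min(\omega_i,\omega_{i'}).
$$
By the symmetry of $F_j'$, the operator $P_{i'}\mathcal T_jP_i$ vanishes unless $i$ and $i'$ have the same parity. The harmonic spaces are inequivalent irreducible representations of $SO(N)$, so Schur orthogonality gives
$$
\mathbb E_W\|P_{i'}\mathcal T_j(\phi\circ W^{-1})\|_{L^2}^2=\sum_i\|P_{i'}\mathcal T_jP_i\|_{HS}^2\,\frac{\|P_i\phi\|_{L^2}^2}{d_i}.
$$
Iterating this identity yields
$$
\mathbb E\|f_{q+1}^{\rm odd}\|_{L^2}^2\le\sum_{i_1,\dots,i_q\text{ odd}}\frac{\omega_{i_1}\omega_{i_q}\prod_{l=1}^{q-1}\min(\omega_{i_l},\omega_{i_{l+1}})}{d_{i_1}\cdots d_{i_q}}\le\Big(\sum_{i\ge1}\frac{\omega_i^{1+1/q}}{d_i}\Big)^q. \tag{23}
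$$
The last step uses $\min(\omega_{i_l},\omega_{i_{l+1}})\le\omega_{i_l}^{l/q}\omega_{i_{l+1}}^{1-l/q}$, which gives every index the exponent $1+1/q$.

*Choice of $h$.* Take $h=\lfloor c'N^{q/(q+1)}\rfloor$, with $c'$ so small that $(2eh)^{1+1/q}\le10^{-3}(N-1)$. Since $d_i\ge((N-1)/i)^i$, each term with $i\le h$ in the last sum of (23) is at most $10^{-3i}$. The remaining terms total at most
$$
e^{2h}\sum_{i\ge h}\binom{N-2+i}i^{-1}=e^{2h}\,\frac{N-2}{N-3}\binom{N-3+h}h^{-1}\le2\Big(\frac{e^2h}{N-2}\Big)^h,
$$
which tends to zero. For large $N$, the second term of (22) is thus at most $1/20$. So is the first, provided that $c$ is small. ∎

**The block structure.** Both parts of the theorem use a block diagonal $A_f$ with $n_c$ blocks, presented one after another and padded with zeros. Each block contains one coarse grid column. That column has a single nonzero entry $\xi>0$, which lies in a *marked row*. The range of $A_c$ is then spanned by the indicator vectors of the marked rows, so $E$ consists of the unmarked rows.

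The blocks will be of two types, $X_+$ and $X_-$, with the following properties for a constant $\Delta>0$:
$$
\|X_+\|_2\ge\gamma+\Delta,\qquad\|X_-\|_2<\sigma,\qquad\text{the unmarked rows have spectral norm}<\eta. \tag{24}
$$
The marked row has the same length in both types. If at most one block has type $X_+$, deleting its marked row leaves a matrix of norm at most $\sigma$. Hence $A_f\in\mathcal C(\sigma,\eta)$ and $\|A_f\|_2\le\sqrt2\sigma$.

Since $\gamma<\sqrt2\sigma$, a successful output has norm at most $3\sigma$. Any output of larger norm, or of rank above $k$, is replaced by zero. Call a block *flagged* if the corresponding diagonal block of the output has norm at least $\Delta$. The norms of these diagonal blocks sum to at most the nuclear norm of the output, which is at most $3k\sigma$. For $n_c\ge30k\sigma/\Delta$, at most one tenth of the blocks are flagged. On the other hand, a successful output must flag a block of type $X_+$.

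**Proof of part (a).** By Lemma 3.1, $\Gamma_q>\sigma$. Apply Lemma 5.4 at a value between $\max(\gamma,\sigma)$ and $\Gamma_q$, and shrink $J$ slightly. This gives
$$
\|J\|_2=\gamma+\Delta,\qquad\|J_{\rm top}\|_2<\sigma,\qquad\|J_{\rm bot}\|_2<\eta
$$
for some $\Delta>0$. Write $\beta_i=J_{ii}$ and $\alpha_i=J_{i,i-1}$.

With the matrices of Lemma 5.5, set $O_{2j-1}=U_j$ and $O_{2j}=W_j$. The block $X_\pm$ acts on a coarse grid coordinate $x_*\in\mathbb R$ and on $x_0,\dots,x_{2q+1}\in\mathbb R^N$. Here $N$ is the largest integer for which the blocks fit, so $N=\Theta(n)$. The unmarked rows form the $2q+1$ groups
$$
\begin{gathered}
\alpha_iO_ix_{i-1}+\beta_ix_i,\qquad\beta_iO_{2q+2-i}\,x_{2q+1-i}+\alpha_ix_{2q+2-i}\qquad(1\le i\le q),\\
\alpha_{q+1}(O_{q+1}x_q+x_{q+1})/\sqrt2.
\end{gathered}
$$
The marked row is
$$
\xi x_*+\beta_0\big(v^Tx_0\pm(Ov)^Tx_{2q+1}\big)/\sqrt2.
$$

To verify (24), substitute $x_i=O_i\cdots O_1\tilde x_i$ and rotate each group of rows. This removes all the $O_i$. Next put $y_i^\pm=(\tilde x_i\pm\tilde x_{2q+1-i})/\sqrt2$ for $0\le i\le q$, and take the same sums and differences of the paired groups of rows. The unmarked rows become $J_{\rm bot}\otimes I_N$ acting on $y^+$ and $J_{\rm mid}\otimes I_N$ acting on $y^-$. The marked row becomes $\xi x_*+\beta_0v^Ty_0^\pm$.

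Now split $\mathbb R^N$ into the span of $v$ and its orthogonal complement. Apart from the coarse column, $X_+$ has $J$ as a direct summand, while $X_-$ is a direct sum of $J_{\rm top}$ and copies of $J_{\rm bot}$ and $J_{\rm mid}$. Thus (24) holds for a small constant $\xi$.

Each group of unmarked rows depends on only one $O_i$. Within a block, present first the groups containing $U_1,\dots,U_{q+1}$, in that order, and then the other rows. Suppose that an algorithm uses at most $cN^{2-1/(q+1)}$ bits, with $c$ from Lemma 5.5.

If all blocks are drawn independently with type $X_-$, some block is flagged with probability at most $1/10$. Condition on the seed and on the other blocks, and let $\zeta_j$ be the state after the group containing $U_j$ in this block. For either type of the block, the output is the same function of $(\zeta_{q+1},W,v,\pm Ov)$. By Lemma 5.5, changing the type to $X_+$ leaves the block flagged with probability at most $1/5$. This contradicts the success probability $2/3$.

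**Proof of part (b).** Choose $\sigma'<\sigma$ and $\eta'<\eta$ with $(\sigma'^2+\eta'^2)^{1/2}=\gamma+\Delta$ for some $\Delta>0$. Let each block have $N+1$ columns, with $N=\Theta(n)$. For $U\in SO(N)$, let $\bar U$ consist of its first $N'=\lfloor\xi^2N/4\rfloor$ columns. The unmarked rows of a block are $\eta'\bar U^T$, and they are followed by the marked row $(\xi,\sigma'v^T)$.

Given the state at the start of a block, some set $\mathcal A\subseteq SO(N)$ of measure at least $2^{-\mathcal M}$ leads to a common state after the unmarked rows. Fix $U_-\in\mathcal A$. The function $x\mapsto|\bar U_-^Tx|$ is $1$-Lipschitz on the sphere and has mean at most $\xi/2$. By Lévy's concentration inequality, the set $\{x:|\bar U_-^Tx|>\xi\}$ has measure at most $2e^{-c_0\xi^2N}$, with $c_0$ an absolute constant. By (20), the rotations whose first $N'$ columns all lie in this set have measure at most $(2e^{-c_0\xi^2N})^{N'/2}$.

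For large $N$ and $\mathcal M\le cN^2$ with $c$ small, this is less than $2^{-\mathcal M}$. Hence there are $U_+\in\mathcal A$ and a column $v$ of $\bar U_+$ with $|\bar U_-^Tv|\le\xi$. Let $X_\pm$ be the block built from $U_\pm$ and $v$. Applying $X_+$ to $v$, and inspecting $X_-X_-^T$, gives
$$
\|X_+\|_2\ge\gamma+\Delta,\qquad\|X_-\|_2^2\le\max(\sigma',\eta')^2+\xi^2+\sigma\eta\xi.
$$
So (24) holds for small $\xi$, and the two types lead to the same state.

Construct the blocks successively in this way. The output does not depend on their types. The algorithm therefore fails when one unflagged block has type $X_+$ and all others have type $X_-$.

**Finite precision.** In both constructions, the strict inequalities in (24) hold with margins independent of $n$. Rounding all entries to multiples of $n^{-2}$ changes the matrix by $\mathcal O(1/n)$ in norm and preserves the range of $A_c$. The arguments therefore apply to the algorithm composed with this rounding, with $\Delta/2$ in place of $\Delta$. ∎

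## 6. Conclusions

The error of truncating a coarse grid approximation can be reduced without a second pass, by estimating a few moments of the residual. With linear memory, the ratio to the best rank-$k$ approximation in the coarse range falls from $\sqrt2$ to $\sec(\pi/8)+\varepsilon$. It can be brought arbitrarily close to $1$ with subquadratic memory. For $\eta\le\sigma$, the memory exponent is determined at every error in $(\sigma,\Gamma_1)$ other than the thresholds $\Gamma_q$ themselves.

Several questions remain. The lower bounds treat $k$, $n_c$, and $\varepsilon$ as constants, and the optimal dependence on these parameters is not settled. For $\eta>\sigma$, Theorem 3.2 still applies, but it is not claimed to be optimal, since an approximation outside the coarse range may do better. The constants $c_q$ and $C_q$ have not been optimized, and the behavior of SPC-RITZ in floating-point arithmetic has not been tested.

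## References

[1] A. M. Dunton, A. Doostan, Deterministic matrix sketches for low-rank compression of high-dimensional simulation data, arXiv:2105.01271 (2021).

[2] W. Yu, Y. Gu, J. Li, S. Liu, Y. Li, Single-pass PCA of large high-dimensional data, arXiv:1704.07669 (2017).

[3] C. Boutsidis, P. Drineas, M. Magdon-Ismail, Near-optimal column-based matrix reconstruction, SIAM Journal on Computing 43 (2014); arXiv:1103.0995.

[4] K. C. Sou, A. Rantzer, On generalized matrix approximation problem in the spectral norm, Linear Algebra and its Applications 436 (2012).

[5] P. Kacham, D. P. Woodruff, Reduced-rank regression with operator norm error, COLT (2021); arXiv:2011.04564.

[6] M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff, Frequent directions: Simple and deterministic matrix sketching, SIAM Journal on Computing 45 (2016).

[7] C. Chang, Y. Yang, Improving sketching algorithms for low-rank matrix approximation via sketch-power iterations, arXiv:2603.26298 (2026).

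[8] S. Chenakkod, M. Dereziński, Accelerating power method with fast sketching for stronger low-rank approximation, arXiv:2605.09755 (2026).

[9] G. H. Golub, G. Meurant, Matrices, Moments and Quadrature with Applications, Princeton University Press, 2010.

[10] Y. Li, H. L. Nguyen, D. P. Woodruff, On sketching matrix norms and the top singular vector, SODA (2014).

[11] V. Braverman, S. Chestnut, R. Krauthgamer, Y. Li, D. P. Woodruff, L. F. Yang, Matrix norms in data streams: Faster, multi-pass and row-order, ICML (2018).

[12] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf, Exponential separations for one-way quantum communication complexity, with applications to cryptography, STOC (2007).

[13] E. Verbin, W. Yu, The streaming complexity of cycle counting, sorting by reversals, and other problems, SODA (2011).

[14] B. Klartag, O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, STOC (2011).

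[15] P. Borwein, T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, 1995.

[16] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, Electronic Communications in Probability 18 (2013).

[17] M. Sion, On general minimax theorems, Pacific Journal of Mathematics 8 (1958).

[18] F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey, Correlation and Brascamp–Lieb inequalities for Markov semigroups, International Mathematics Research Notices 2011, 2177–2216; arXiv:0907.2858.

[19] W. Beckner, Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$, Proceedings of the National Academy of Sciences 89 (1992).
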